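# Spanning trees with hop restrictions of one and two: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each pair $i,j$ of $n$ vertices has a non-negative cost $d_{ij}$ and a hop bound $u_{ij}\in\{1,2,\infty\}$, and let $G$ be the graph formed by the $m$ pairs whose bound is finite. The task is to find a cheapest spanning tree that respects all the bounds. Hassin and Levin solved it in polynomial time for 2-connected $G$. For arbitrary $G$ and metric costs they approximated it within $16\alpha+1$, where $\alpha$ is the ratio of an algorithm for metric facility location with penalties. We give short proofs of both results. The first follows from a single recurrence, which is evaluated in $O(n^2m)$ time. The second follows from a direct charging argument, which lowers the ratio to $6\alpha+1$.

**Keywords:** Spanning tree, Hop bound, Dynamic programming, Facility location.

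## 1 Introduction

Let $V=\{1,\ldots,n\}$, and let each unordered pair $i,j$ of vertices have a cost $d_{ij}\ge 0$ and a hop bound $u_{ij}$. Call a tree on $V$ *feasible* if it joins every pair $i,j$ by a path of at most $u_{ij}$ edges. Any pair of vertices may serve as a tree edge. The MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) asks for a feasible tree of least total cost. Throughout the paper $u_{ij}\in\{1,2,\infty\}$. The pairs with a finite bound form a graph $G=(V,E)$ with $m$ edges.

Much of the literature concerns trees in which every vertex must lie within $k$ hops of a given root. Kortsarz and Peleg [9] obtained the ratio $O(\log n)$ for constant $k$. Althaus et al. [1] obtained the same ratio in expectation for every $k$ when the costs are metric. The case $k=2$ is the RHMST in which $G$ is a star. As observed in [6], a reduction of Guha and Khuller [5] rules out a ratio below 1.463 for this case, even with metric costs, unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

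Cai and Corneil [2] showed how to find a tree 2-spanner of an unweighted graph, when there is one, in linear time. Such a tree also joins the ends of each edge of $G$ in at most two hops, but it has to be a subgraph of $G$.

The closest work is that of Hassin and Levin [6], who proved two main theorems. For 2-connected $G$ they solved the RHMST in $O(n^3m^3)$ time, with no use of the triangle inequality [6, Theorem 4.10]. For arbitrary $G$ and metric costs, they turned a strongly polynomial $\alpha$-approximation for metric facility location with penalties into a strongly polynomial $(16\alpha+1)$-approximation [6, Theorem 6.1]. We know of no other proof of either theorem.

We prove both theorems under the same assumptions, with running time $O(n^2m)$ in the first (Theorem 3.5) and ratio $6\alpha+1$ in the second (Theorem 4.4).

The main simplification is in the exact algorithm. We absorb the one-hop bounds into the costs, so that a subproblem is just a pair $v,w$ together with a connected component of $G-\{v,w\}$. One recurrence solves all these subproblems. It replaces the analysis in [6] of crossing and non-overlapping edges, the separate algorithm for cycles, the use of 3-connected components, and the case analysis of triples of one-hop edges. For the approximation we treat all graphs at once and compare our tree with the optimal one vertex by vertex.

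Several ideas come from [6], and we prove each in the form that we need.

- Lemma 2.2 and Corollary 2.3 are versions of Lemmas 2.4 and 2.5 there.
- Our recurrence extends their recurrence for cycles. Its two ingredients, a forced star and independent remainders, have counterparts in their Lemmas 4.7 and 4.8.
- The design of the approximation algorithm is theirs. Blocks act as customers with averaged distances, each facility is moved to a vertex that it serves, and a minimum spanning tree completes the solution.

Splitting a graph at two vertices and adding an edge between them, as we do in Lemma 3.2, is the familiar step in the decomposition into triconnected components [7].

## 2 Preliminaries

We write $E_1$ for the set of pairs with $u_{ij}=1$, $H[X]$ for the subgraph of $H$ induced by $X$, and $d(H)$ for the total cost of the edges of $H$. We set $d_{vv}=0$. Connected components are identified with their vertex sets. The *sides* of a tree edge are the two components left when the edge is deleted.

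A connected graph with at least two vertices is *nonseparable* if it has no cut-vertex. Thus it is either 2-connected or a single edge. A *block* of a graph is a maximal vertex set that induces a nonseparable subgraph. Blocks can be found in linear time [10]. We use three standard consequences of their tree-like arrangement [4, Section 3.1].

- **(B1)** Each edge lies in exactly one block, and only a cut-vertex can lie in two blocks.
- **(B2)** If $K$ is a block of a connected graph $H$, then each component of $H-K$ has exactly one neighbor in $K$.
- **(B3)** Choose a root in each connected component. Each block $B$ has a unique vertex $r_B$ that is fewest edges away from the root. The sets $B^\circ=B\setminus\{r_B\}$ partition the non-root vertices.

A tree $T$ *covers* a graph $H$ if it contains the vertices of $H$ and joins the ends of each edge of $H$ by a path of at most two edges. Any subtree of $T$ that contains the vertices of $H$ then covers $H$ too. A tree on $V$ is feasible exactly when it covers $G$ and contains $E_1$.

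**Observation 2.1** *Let a tree $T$ cover a connected graph $H$, and let $(y,z)$ be an edge of $T$ with neither end in $H$. Then all the vertices of $H$ lie on one side of $(y,z)$.*

**Proof:** Otherwise some edge of $H$ has its ends on different sides. The path in $T$ between these ends has both $y$ and $z$ as inner vertices, so it has at least three edges. ∎

**Lemma 2.2** *Let a tree $T$ cover a nonseparable graph $H$ with vertex set $B$. If a vertex $z\notin B$ lies on the path in $T$ between two vertices of $B$, then $z$ is adjacent in $T$ to every vertex of $B$.*

**Proof:** Suppose that $b\in B$ is not adjacent to $z$, and let $y\ne b$ be the vertex that follows $z$ on the path in $T$ from $z$ to $b$. Since $B$ meets at least two components of $T-z$, some $a\in B$ is outside the component that contains $y$ and $b$. Thus $a$ and $b$ lie on different sides of $(y,z)$. But both belong to the connected graph $H-y$ (which is $H$ if $y\notin B$), and this graph contains neither $y$ nor $z$. This contradicts Observation 2.1. ∎

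**Corollary 2.3** *Let a tree $T$ cover a nonseparable graph with vertex set $B$. Either $T[B]$ is a tree, or $T[B]$ has no edges and some $z\notin B$ is adjacent in $T$ to every vertex of $B$.*

**Proof:** If $T[B]$ is disconnected, then a path of $T$ between two vertices of $B$ passes through some $z\notin B$, and Lemma 2.2 applies. An edge of $T[B]$ would form a triangle with $z$. ∎

## 3 $G$ is a single block

Throughout this section $G$ is nonseparable, and the triangle inequality is not assumed. We first dispose of $E_1$.

**Observation 3.1** *Subtract $M=1+\sum_{i<j}d_{ij}$ from the cost of each edge of $E_1$. Among the trees on $V$ that cover $G$, let $T$ be cheapest under the new costs. If $T$ contains $E_1$, then it is optimal for the original instance. Otherwise that instance is infeasible.*

**Proof:** The tree $T$ exists because any star on $V$ covers $G$. The original cost of every tree lies in $[0,M)$. Hence, among the trees that cover $G$, $T$ maximizes the number of edges from $E_1$, and subject to this it minimizes the original cost. ∎

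It remains to find a cheapest tree on $V$ that covers $G$, where the costs $d_{ij}$ may now be negative.

A *piece* is a triple $(v,w,D)$ in which $v,w$ are any two distinct vertices and $D$ is a component of $G-\{v,w\}$. Since $G-v$ and $G-w$ are connected, both $w$ and $v$ have a neighbor in $D$. A *solution* of the piece is a tree on $D\cup\{v,w\}$ that contains the edge $(v,w)$ and covers $G[D\cup\{v,w\}]$. Its *value* is its cost minus $d_{vw}$.

Let $g(v,w,D)$ be the least value of a solution, and let $f(v,w,D)$ be the least value of a solution in which $w$ is a leaf. The star centered at $v$ shows that both are finite. By Observation 2.1, every solution has all of $D$ on one side of $(v,w)$, so one of $v,w$ is a leaf. Therefore

$$g(v,w,D)=\min\{f(v,w,D),\,f(w,v,D)\}.\tag{1}$$

**Lemma 3.2** *Let $(v,w,D)$ be a piece, and let $R$ be any tree that contains $(v,w)$ and covers $G[D\cup\{v,w\}]$. Then $R[D\cup\{v,w\}]$ is a solution of the piece.*

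**Proof:** Let $H$ be $G[D\cup\{v,w\}]$ with the edge $(v,w)$ added. The graphs $H$, $H-v$ and $H-w$ are connected, because $G[D]$ is connected and $D$ contains a neighbor of each of $v,w$. Now let $x\in D$. Since $G-x$ is connected, every vertex of $D\setminus\{x\}$ has a path in $H-x$ to $v$ or $w$. These two are adjacent, so $H-x$ is connected.

Thus $H$ is nonseparable. The tree $R$ covers $H$ and contains $(v,w)$, so $R[D\cup\{v,w\}]$ is a tree by Corollary 2.3. Being a subtree of $R$, it covers $H$. ∎

The next lemma says that pieces attached to a common star can be solved independently.

**Lemma 3.3** *Let $S$ be the star that joins a vertex $v$ to each vertex of a set $K\subseteq V\setminus\{v\}$. Let $(v,x_i,C_i)$, $i=1,\ldots,k$, be pieces such that $x_i\in K$ and the sets $K,C_1,\ldots,C_k$ are pairwise disjoint. Put $W=\{v\}\cup K\cup C_1\cup\cdots\cup C_k$. The trees on $W$ that contain $S$ and cover $G[W]$ are exactly the unions $S\cup R_1\cup\cdots\cup R_k$ in which each $R_i$ is a solution of $(v,x_i,C_i)$. Their least cost is $d(S)+\sum_i g(v,x_i,C_i)$.*

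**Proof:** In such a union each $R_i$ meets the rest exactly in the edge $(v,x_i)$ and its ends. So the union is a tree, and its cost is $d(S)$ plus the values of the $R_i$. An edge of $G[W]$ with an end in $C_i$ lies within $C_i\cup\{v,x_i\}$ and is covered by $R_i$. Every other edge of $G[W]$ lies within $K\cup\{v\}$ and is covered by $S$.

Conversely, let a tree $R$ on $W$ contain $S$ and cover $G[W]$. By Lemma 3.2, $R_i=R[C_i\cup\{v,x_i\}]$ is a solution of the $i$-th piece. Then $S\cup R_1\cup\cdots\cup R_k$ is a tree on $W$ contained in $R$, so it equals $R$. ∎

**Lemma 3.4** *Let $(v,w,D)$ be a piece. The vertex $w$ lies in a unique block $K$ of $G[D\cup\{w\}]$. Let $C_1,\ldots,C_k$ be the components of $G[D\setminus K]$, and let $x_i$ be the unique neighbor of $C_i$ in $K$. Then each $(v,x_i,C_i)$ is a piece with $|C_i|<|D|$, and*

$$f(v,w,D)=\sum_{x\in K\setminus\{w\}}d_{vx}+\sum_{i=1}^{k}g(v,x_i,C_i).\tag{2}$$

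**Proof:** The graph $G[D\cup\{w\}]$ is connected, and $w$ is not a cut-vertex of it. By (B1), $K$ is unique and contains all the neighbors of $w$ in $D$. In particular $|C_i|<|D|$, and the vertex $x_i$ given by (B2) is not $w$. In $G$, the set $C_i$ has no neighbors other than $x_i$ and $v$, so $(v,x_i,C_i)$ is a piece.

Let $S$ be the star that joins $v$ to $K$. We claim that a solution $R$ of $(v,w,D)$ has $w$ as a leaf if and only if it contains $S$. If $w$ is a leaf, then $v$ lies on the path in $R$ from $w$ to any other vertex of $K$, and Lemma 2.2 applied to $G[K]$ gives $S\subseteq R$. If $S\subseteq R$, then $R=S\cup R_1\cup\cdots\cup R_k$ as in Lemma 3.3, and $w$ is a leaf because it belongs to no $R_i$.

Equation (2) is now the cost formula of Lemma 3.3 with $d_{vw}$ subtracted. ∎

Finally, fix any vertex $v$. Every tree on $V$ contains some edge $(v,w)$. By Lemma 3.3 with $K=\{w\}$, the least cost of a tree on $V$ that covers $G$ is

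$$\min_{w\ne v}\Big\{d_{vw}+\sum_{D}g(v,w,D)\Big\},\tag{3}$$

where $D$ ranges over the components of $G-\{v,w\}$. Figure 1 summarizes the computation.

```
PIECES
  input    A nonseparable graph G, the set E_1, and costs d.
  returns  An optimal feasible tree, or "infeasible".
  begin
    Modify the costs as in Observation 3.1.
    for every piece (v,w,D), in nondecreasing order of |D|
        Compute g(v,w,D) from (1) and (2).
    T := a tree attaining (3), traced back through the choices in (1).
    if T contains E_1 then return T, else return "infeasible".
  end
```

Figure 1: Algorithm PIECES

**Theorem 3.5** *Let $G$ be 2-connected or a single edge, and let the costs be symmetric and non-negative. Algorithm PIECES finds an optimal feasible tree, or correctly reports that none exists. It is strongly polynomial and takes $O(n^2m)$ time.*

**Proof:** Correctness follows from Observation 3.1 and (1)–(3), since the right side of (2) involves only smaller pieces.

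Store $g(v,w,D)$ in an array indexed by $v$, $w$ and the least vertex of $D$. As $n\le m+1$, the pieces can be listed and bucket-sorted by size in $O(n^2m)$ time. Evaluating (2) takes time linear in the number of edges of $G$ with an end in $D$. For fixed $v,w$ these numbers sum to at most $m$, so all the evaluations take $O(n^2m)$ time. This also bounds the time for (3) and for tracing back the tree. Costs are only added, subtracted and compared, and each stored value is a sum of fewer than $n$ modified costs. ∎

## 4 An approximation algorithm when $G$ is arbitrary

From now on $G$ is any graph, and $d$ denotes the original costs, which we assume to be a metric.

The METRIC UNCAPACITATED FACILITY LOCATION WITH PENALTIES PROBLEM (UFLP) has facilities with opening costs, customers with penalties, and a cost $c(i,j)$ for serving customer $j$ from facility $i$. All these numbers are non-negative, and

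$$c(i,j)\le c(i,j')+c(i',j')+c(i',j)$$

for all facilities $i,i'$ and customers $j,j'$. A set of facilities is opened, and each customer pays the smaller of its penalty and its cheapest service cost at an open facility. The objective is to minimize the opening costs plus these payments.

As in [6], we assume a strongly polynomial $\alpha$-approximation algorithm for the UFLP, where $\alpha\ge1$. Charikar et al. [3] achieve $\alpha=3$, and Jain et al. [8] achieve $\alpha=2$.

Choose a root in each component of $G$, and define $r_B$ and $B^\circ$ by (B3). Call a block $B$ *rigid* if $G[B]$ contains an edge of $E_1$, and *free* otherwise. Let $T_B$ be an optimal tree for the instance restricted to $B$, if that instance is feasible, and let $t_B=d(T_B)$. These trees are supplied by Theorem 3.5.

Given a feasible tree $T^*$ on $V$, let $\delta(v)$ be the total cost of its edges at $v$, and let $\delta(X)=\sum_{v\in X}\delta(v)$. Thus $\delta(V)=2d(T^*)$.

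**Lemma 4.1** *Let $T^*$ be a feasible tree. For every block $B$, the tree $T_B$ exists and at least one of the following holds:*

*(a) $t_B\le\delta(B^\circ)$;*

*(b) $B$ is free, and $r_B$ has a neighbor $z$ in $T^*$ with $\sum_{v\in B^\circ}d_{zv}\le\delta(B^\circ)$.*

**Proof:** Apply Corollary 2.3 to $G[B]$. If $T^*[B]$ is a tree, then it is feasible for the instance restricted to $B$. Each of its edges has an end in $B^\circ$, which gives (a).

Otherwise $T^*[B]$ has no edges. Then $B$ is free, so any star on $B$ is feasible and $T_B$ exists. Some $z\notin B$ is adjacent in $T^*$ to all of $B$, which gives (b). ∎

For a vertex $r$, let $\mathcal B_r$ be the set of free blocks $B$ with $r_B=r$. For $Z\subseteq V$ define

$$\mathrm{cost}_r(Z)=\sum_{z\in Z}d_{rz}+\sum_{B\in\mathcal B_r}\min\Big\{t_B,\ \min_{z\in Z}\,2\sum_{v\in B^\circ}d_{zv}\Big\},\tag{4}$$

where a minimum over the empty set is $\infty$.

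**Observation 4.2** *Minimizing $\mathrm{cost}_r$ is an instance of the UFLP with $n$ facilities and at most $n$ customers.*

**Proof:** Let each $z\in V$ be a facility with opening cost $d_{rz}$. Represent each $B\in\mathcal B_r$ by $|B^\circ|$ identical customers, each with penalty $t_B/|B^\circ|$ and service costs

$$c(z,B)=\frac{2}{|B^\circ|}\sum_{v\in B^\circ}d_{zv}.$$

The objective is then (4). For $A,B\in\mathcal B_r$ and $z,z'\in V$, average the inequality $d_{zb}\le d_{za}+d_{z'a}+d_{z'b}$ over $a\in A^\circ$ and $b\in B^\circ$, and double it. The result is $c(z,B)\le c(z,A)+c(z',A)+c(z',B)$. ∎

Algorithm STARS (Figure 2) uses $T_B$ for each block that is rigid or pays its penalty. Blocks of $\mathcal B_r$ that are served by the same facility share one star.

```
STARS
  input    A graph G, the set E_1, and a metric d.
  returns  A feasible tree, or "infeasible".
  begin
    Compute T_B for every block B by Algorithm PIECES.
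    if some T_B does not exist then return "infeasible".
    F := the union of the trees T_B over the rigid blocks.
    for every vertex r such that r = r_B for some free block B
        Z_r := an α-approximate minimizer of cost_r.
        for every free block B with r_B = r
            if the term of B in cost_r(Z_r) equals t_B
              then add T_B to F,
              else assign B to a vertex z of Z_r attaining that term.
        for every z in Z_r to which one of these blocks is assigned
            U := the union of B° over those blocks assigned to z.
            x := a vertex of U that minimizes d_zx.
            Add to F the star on U ∪ {r} with center x.
    Extend F to a tree on V by edges of a minimum spanning tree of (V,d).
    return this tree.
  end
```

Figure 2: Algorithm STARS

Below, $F$ denotes the graph just before the extension, and sums over $r$ range over the vertices with $\mathcal B_r\neq\emptyset$.

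**Lemma 4.3** *Suppose that all the trees $T_B$ exist. Then $F$ is a forest, every tree on $V$ that contains $F$ is feasible, and*

$$d(F)\le\sum_{B\text{ rigid}}t_B+\sum_r\mathrm{cost}_r(Z_r).$$

**Proof:** Each tree placed in $F$ has a vertex set $U\cup\{r\}$, where $U$ is a union of sets $B^\circ$ with $r_B=r$. By (B3), the sets $U$ are pairwise disjoint, and each vertex of $U$ is farther from the root in $G$ than $r$ is. List the trees in nondecreasing order of the distance of $r$ from its root. Each tree then shares no vertex other than its own $r$ with the earlier ones. Hence $F$ is a forest.

Every edge of $G$ lies in some block $B$. Either $F$ contains $T_B$, or $B$ is free and its vertices lie in one star of $F$. In both cases $F$ meets the hop bound of the edge.

For the cost, consider the star built for $r$ and $z$. By the triangle inequality and the choice of $x$,

$$d_{rx}+\sum_{v\in U\setminus\{x\}}d_{xv}\ \le\ d_{rz}+d_{zx}+\sum_{v\in U\setminus\{x\}}(d_{zx}+d_{zv})\ \le\ d_{rz}+2\sum_{v\in U}d_{zv}.$$

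The right side is what $z$ and the blocks assigned to it contribute to $\mathrm{cost}_r(Z_r)$. Each remaining block of $\mathcal B_r$ contributes exactly the cost $t_B$ of its tree. ∎

**Theorem 4.4** *Let $G$ be arbitrary and let $d$ be a metric. Given a strongly polynomial $\alpha$-approximation algorithm for the UFLP, Algorithm STARS is strongly polynomial. It returns a feasible tree of cost at most $6\alpha+1$ times the optimum, or correctly reports that no feasible tree exists.*

**Proof:** The algorithm makes at most $n$ calls to Algorithm PIECES and at most $n$ calls to the UFLP algorithm. Its other steps are also strongly polynomial. By Lemmas 4.1 and 4.3, it returns a feasible tree when one exists and reports infeasibility otherwise.

Let $T^*$ be an optimal tree, and let $N_r$ be the set of neighbors of $r$ in $T^*$. Opening $N_r$ costs $\delta(r)$. By Lemma 4.1, the term of each block $B$ in $\mathrm{cost}_r(N_r)$ is at most $2\delta(B^\circ)$. Hence

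$$\mathrm{cost}_r(Z_r)\le\alpha\,\mathrm{cost}_r(N_r)\le\alpha\,\delta(r)+2\alpha\sum_{B\in\mathcal B_r}\delta(B^\circ).$$

By the same lemma, each rigid block satisfies $t_B\le\delta(B^\circ)$. The sets $B^\circ$ are disjoint, so Lemma 4.3 gives

$$d(F)\le\alpha\sum_r\delta(r)+2\alpha\sum_B\delta(B^\circ)\le3\alpha\,\delta(V)=6\alpha\,d(T^*).\tag{5}$$

The edges added in the last step belong to a minimum spanning tree, so they cost at most $d(T^*)$. ∎

With $\alpha=2$ the ratio is 13, where the bound in [6] gives 33.

**Remark 4.5** *If $G$ is connected, then $F$ is already a spanning tree and the ratio is $6\alpha$. Suppose that $G$ also has a single cut-vertex $r$, and choose it as the root. Then $r_B=r$ for every block, and the first inequality of (5) gives $d(F)\le2\alpha\,\delta(V)=4\alpha\,d(T^*)$. This recovers the ratio of [6, Theorem 5.5] as well.*

## References

[1] E. Althaus, S. Funke, S. Har-Peled, J. Könemann, E. A. Ramos and M. Skutella, "Approximating $k$-hop minimum-spanning trees", *Operations Research Letters*, **33**, 115–120, 2005.

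[2] L. Cai and D. G. Corneil, "Tree spanners", *SIAM Journal on Discrete Mathematics*, **8**, 359–387, 1995.

[3] M. Charikar, S. Khuller, D. M. Mount and G. Narasimhan, "Algorithms for facility location problems with outliers", *Proceedings of SODA 2001*, 642–651.

[4] R. Diestel, *Graph Theory*, fifth edition, Springer, 2017.

[5] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms", *Journal of Algorithms*, **31**, 228–248, 1999.

[6] R. Hassin and A. Levin, "Minimum spanning tree with hop restrictions", *Journal of Algorithms*, **48**, 220–238, 2003. Statement numbers refer to the manuscript of April 10, 2003.

[7] J. E. Hopcroft and R. E. Tarjan, "Dividing a graph into triconnected components", *SIAM Journal on Computing*, **2**, 135–158, 1973.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani, "Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP", *Journal of the ACM*, **50**, 795–824, 2003.

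[9] G. Kortsarz and D. Peleg, "Approximating the weight of shallow Steiner trees", *Discrete Applied Mathematics*, **93**, 265–285, 1999.

[10] R. E. Tarjan, "Depth-first search and linear graph algorithms", *SIAM Journal on Computing*, **1**, 146–160, 1972.
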